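# How Many Folds Can Change-Point Cross-Validation Afford? Exact Overestimation Exponents and a log log n Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation tends to select slightly too many change-points. Chen, Jia, Wang and Zou (2024) give a confidence bound for the excess, justify it for a single sample split, and propose a $V$-fold refinement. We ask how the number of folds affects the estimate and the bound. We answer this for all $2\le V\le n$, for least-squares segmentation of a Gaussian sequence with a fixed number of changes. For fixed $V$, the probability of overestimation and the failure probability of the bound both equal $(\log n)^{-\kappa_V+o(1)}$, with an explicit exponent that does not depend on the nominal level. Two folds are best, and five or more are worse than a single split. For growing $V$, both probabilities vanish if and only if $V=o(\log\log n)$. They have a common nondegenerate limit when $V$ is proportional to $\log\log n$, and tend to one for larger $V$, including leave-one-out.

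## 1 Introduction

Choosing the number of change-points is a central step in segmenting a data sequence. Zou, Wang and Li (2020) proposed to choose it by order-preserved cross-validation (CV), which needs no penalty or threshold. They proved consistency by observing that a spurious change-point, being fitted to the largest fluctuation of the noise, costs order $\log\log n$ in prediction error. Pein and Shah (2025) exposed a difficulty caused by very large jumps and proved consistency for a modified criterion. These theorems concern the odd–even split. Versions with more folds are used in practice (Arlot and Celisse 2011; Pein and Shah 2025).

The uncertainty in the number of change-points has also received attention. Frick, Munk and Sieling (2014) and Hore and Ramdas (2026) obtain lower confidence bounds from multiscale and conformal tests. Following Lei (2020), Chen et al. (2024) construct a lower bound $\widehat K_{\min}$ from the CV errors themselves. They report $U=\widehat K_{\rm CV}-\widehat K_{\min}$ as a bound on the excess of the CV estimate. For a single split, under conditions on the moments and the detection algorithm, they show that it fails with probability at most $\alpha+o(1)$. They study their $V$-fold refinement by simulation.

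General theory for $V$-fold inference requires the fitted model to be stable (Austern and Zhou 2020; Bayle et al. 2020; Kissel and Lei 2022). Bayle, Janson and Mackey (2025) prove that the required stability can fail for Lasso comparisons, and they show undercoverage numerically. In linear regression, CV with a fixed number of folds is already inconsistent (Shao 1993; Zhang 1993). These results do not tell us what further folds do in the change-point problem, where two folds are consistent.

Our contributions are the following.

- **Exact exponents.** For each fixed $V$, we prove matching upper and lower bounds for the exponents of both error probabilities (Table 1).
- **A sharp threshold.** CV is consistent exactly when $V=o(\log\log n)$. If $V/\log\log n\to\infty$, the coverage of the $V$-fold bound tends to zero.
- **The critical limit.** We identify the limiting error probability throughout the transition.

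To our knowledge, neither the rate of overestimation nor the effect of a growing number of folds was previously known for this problem.

| Scheme | single split | $V=2$ | $V=3$ | $V=4$ | $V=5$ | $V=10$ |
|---|---|---|---|---|---|---|
| Exponent | $1/4$ | $1/2$ | $19/56$ | $7/27$ | $61/304$ | $5/49$ |
| Decimal | 0.250 | 0.500 | 0.339 | 0.259 | 0.201 | 0.102 |
| Minimizing $k$ in (2) | – | 1 | 2 | 2 | 3 | 6 |

*Table 1: Exponents from Theorem 1. A larger exponent means rarer overestimation.*

**Notation.** The folds are $\mathcal I_v=\{1\le i\le n:i\equiv v \bmod V\}$ for $1\le v\le V$, and $\mathcal I_0=\emptyset$. Subscripts $v$ and $-v$ on a norm or inner product restrict the sum to $\mathcal I_v$ and to its complement. We write $q=V-1$, $\ell=\log n$ and $u=\sqrt{2\log\log n}$. Positive constants $c,C$ may change from line to line and do not depend on $n$ or $V$.

## 2 Methodology

### 2.1 The problem

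We observe $\xi_i=\mu_i+\varepsilon_i$, where $\mu_i=\beta_k^*$ for $\tau_k^*<i\le\tau_{k+1}^*$ and $0=\tau_0^*<\dots<\tau_{K+1}^*=n$.

Let $\mathcal F_r$ be the set of vectors that are constant on each segment of some partition with $r$ cuts and segment lengths at least $h$. The fit $\hat f_r^{(-v)}$ minimizes the training error $\|\xi-f\|_{-v}^2$ over $\mathcal F_r$. Ties go to the lexicographically smallest cuts. The estimate $\widehat K_{\rm CV}$ is the smallest minimizer of
$$
{\rm CV}(r)=\sum_{v=1}^V\|\xi-\hat f_r^{(-v)}\|_v^2,\qquad 0\le r\le p .
$$

**Problem** (The effect of the number of folds). With $U$ as defined below, determine
$$
P_{\rm CV}=\mathbb P(\widehat K_{\rm CV}>K)\quad\text{and}\quad P_+=\mathbb P(\widehat K_{\rm CV}-K>U)
$$
as functions of $n$ and $V$.

### 2.2 Testing procedure

We recall the procedure of Chen et al. (2024). For $i\in\mathcal I_v$, put
$$
\delta_{r,s}^{(i)}=\{\xi_i-\hat f_r^{(-v)}(i)\}^2-\{\xi_i-\hat f_s^{(-v)}(i)\}^2 .
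$$
Let $\tilde\delta_{r,s}^{(i)}$ be this difference centered within its fold, and let $S_{r,s}^2=\sum_i(\tilde\delta_{r,s}^{(i)})^2$. A candidate $r<p$ is rejected if
$$
\max_{r<s\le p}\frac{{\rm CV}(r)-{\rm CV}(s)}{S_{r,s}}>c_{r,\alpha}.
$$
Here $c_{r,\alpha}$ is the conditional upper $\alpha$ quantile of $\max_s\sum_i\tilde\delta_{r,s}^{(i)}e_i/S_{r,s}$, for independent standard normal multipliers $e_i$. We read $0/0$ as $0$, and otherwise $x/0$ as $\pm\infty$. The first candidate not rejected is $\widehat K_{\min}$, and $U=\widehat K_{\rm CV}-\widehat K_{\min}$. The *single split* takes $V=2$ and validates on one fold only.

For $\alpha<1/2$, we have
$$
S_{r,s}^2\le\sum_i(\delta_{r,s}^{(i)})^2,\qquad 0\le c_{r,\alpha}\le\Phi^{-1}(1-\alpha/p).\tag{1}
$$
We use no other property of the test. Our results therefore also hold without centering, which is the natural choice for leave-one-out. The candidate $\widehat K_{\rm CV}$ is never rejected, so $P_+=\mathbb P(\widehat K_{\min}>K)\le P_{\rm CV}$.

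## 3 Theoretical analysis

**Assumption 1** (*Model*). The errors are independent $N(0,\sigma^2)$ variables. The number $K\ge0$, the variance $\sigma^2>0$ and the levels $\beta_k^*\ne\beta_{k+1}^*$ are fixed, and $\min_k(\tau_{k+1}^*-\tau_k^*)\ge cn$.

**Assumption 2** (*Tuning*). The numbers $p>K$ and $\alpha\in(0,1/2)$ are fixed. Also $2\le V\le n$ and $2\le h\le\log n$, with $h\ge V$ whenever $V\le\log n$.

The condition $h\ge V$ ensures that every fitted segment contains a validation point. The true change-points need not be aligned with the folds. Define
$$
\rho_k=\frac{(k-1)(V-1)}{k(V-2)+1},\qquad
\kappa_V=\frac1{V-1}\min_{1\le k<V}\left\{\rho_k+\frac{(V/2-k\rho_k)_+^2}{V-k+k^2(1-\rho_k)}\right\}.\tag{2}
$$

**Theorem 1.** *Under Assumptions 1 and 2, for fixed $V$,*
$$
P_{\rm CV}=(\log n)^{-\kappa_V+o(1)},\qquad P_+=(\log n)^{-\kappa_V+o(1)}.
$$
*For the single split, both statements hold with exponent $1/4$.*

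**Remark 1.** We always have $\kappa_V<1/(V-1)$. For $V\le3$ see Table 1, and for $V\ge4$ take $k=V-1$, which makes the second term in (2) vanish. Hence $V=2$ is the unique best choice, and every $V\ge5$ is worse than a single split.

The proof shows how an error arises. A group of $k$ folds selects one spurious location, and each remaining fold selects its own. Within the group, the validation data of each fold have helped the others to choose that location, so they tend to confirm it.

We next let $V$ grow. Let $\zeta_1>\zeta_2>\cdots$ be a Poisson process with intensity $e^{-x}dx$ on $\mathbb R$, and let $g_1,g_2,\ldots$ be independent standard normal variables, independent of $\zeta$. For $0<\lambda<\infty$, put
$$
\theta=\lambda^{-1/2},\qquad j^*=\arg\max_j(\zeta_j+\theta g_j),\qquad
\pi(\lambda)=\mathbb P\{\mathbb E(g_{j^*}\mid\zeta)<\theta/2\}.
$$
Set $\pi(0)=0$ and $\pi(\infty)=1$.

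**Theorem 2.** *Under Assumptions 1 and 2, if $V/(2\log\log n)\to\lambda\in[0,\infty]$, then*
$$
P_{\rm CV}\to\pi(\lambda),\qquad P_+\to\pi(\lambda).
$$
*If $\lambda<\infty$, then $\widehat K_{\rm CV}\in\{K,K+1\}$ and $U=0$ with probability tending to one.*

**Proposition 1.** *(i) For $0<\lambda<\infty$, we have $\mathbb P\{\mathbb E(g_{j^*}\mid\zeta)=\theta/2\}=0$ and $0<\pi(\lambda)<1$. (ii) The function $\pi$ is continuous on $[0,\infty]$.*

Passing to subsequences gives the following consequence.

**Corollary 1.** *Under Assumptions 1 and 2, $\widehat K_{\rm CV}$ is consistent if and only if $V=o(\log\log n)$. For each $\alpha$, every number in $[0,1]$ is the limit of $P_+$ for some sequence $V=V_n$.*

**Remark 2.** Deleting a fold perturbs the standardized CUSUM process by order $V^{-1/2}$. Its highest peaks differ in height by order $(\log\log n)^{-1/2}$. Below the threshold, deletion changes which peak is highest. Above it, almost all folds select the same peak, and the test finds that peak significant. The Poisson representation of maxima under such perturbations is due to Brown and Resnick (1977) and Hüsler and Reiss (1989). See Chatterjee (2014) for the related notion of chaos.

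## 4 Discussion

In this model the confidence bound inherits the error of the estimate it is meant to check. It has the same exponent for fixed $V$ and the same limit for growing $V$. In the critical window it reports $U=0$ even when CV overestimates. As far as overestimation is concerned, the results favor two folds. The logarithmic rates also offer an explanation for the slowly decreasing overestimation in the simulations of Chen et al. (2024).

The results are asymptotic, and we report no simulations. Since $2\log\log n$ is only about $5.3$ at $n=10^6$, the exponents should not be used as numerical approximations. We do not cover non-Gaussian errors, growing $K$ or $p$, or greedy detection algorithms.

## A General results

We may take $\sigma=1$. Put $R=e^{u^3}$ and $\iota=R^{-1/3}$. Thus $R$ exceeds every power of $\ell=e^{u^2/2}$, while $R=n^{o(1)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(\ell^{-C})$ for every $C$.

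Let $\mathbb T$ be the disjoint union of $K+1$ copies of $[-L_0,L_0]$, where $L_0=\lfloor(\ell-u^3)/2\rfloor$. Different copies are at infinite distance. Its total length is $L\sim(K+1)\ell$. An *OU process* is a continuous centered Gaussian process with covariance $e^{-|x-x'|}$.

Both main theorems use the following reduction for $\Lambda={\rm CV}(K)-{\rm CV}(K+1)$.

**Theorem 3.** *Under Assumptions 1 and 2, statements (i) and (3) below hold outside an event of probability $O(\ell^{-3/4})$.*

*(i) We have $\widehat K_{\min}\ge K$. If $V\le u^3$, then also $\widehat K_{\rm CV}\le K+1$.*

*(ii) Let $V\le\ell^2$. There are independent OU processes $X_1,\ldots,X_V$ on $\mathbb T$ and random points $x_v\in\mathbb T$ such that, with $Y_v=q^{-1/2}\sum_{w\ne v}X_w$, the process $X_v$ is independent of $(x_v,Y_v)$ and*
$$
\begin{gathered}
|Y_v(x_v)|\ge\max_{\mathbb T}|Y_v|-\iota\ \text{ for all }v,\qquad S_{K,K+1}\le Cu,\\
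\Lambda=\sum_{v=1}^V\left\{\frac{2Y_v(x_v)X_v(x_v)}{\sqrt q}-\frac{Y_v(x_v)^2}{q}\right\}+o(1).
\end{gathered}\tag{3}
$$

By (1), it follows that for $V\le u^3$,
$$
\mathbb P(\Lambda>Cu)-O(\ell^{-3/4})\le P_+\le P_{\rm CV}\le\mathbb P(\Lambda>0)+O(\ell^{-3/4}).\tag{4}
$$

## B Auxiliary lemmas

We use two classical facts about an OU process $X$. Let $\phi$ be the standard normal density, and let $b_T$ be the large root of $2Tb_T\phi(b_T)=1$. By Pickands (1969) and Darling and Erdős (1956), respectively,
$$
\mathbb P\Big(\max_{[0,1]}|X|>y\Big)\sim2y\phi(y)\qquad(y\to\infty),\tag{5}
$$
$$
\mathbb P\Big\{b_T\big(\max_{[0,T]}|X|-b_T\big)\le y\Big\}\to\exp(-e^{-y})\qquad(T\to\infty).\tag{6}
$$

We also use two Gaussian inequalities. The Borell–TIS inequality (Adler and Taylor 2007) says that the supremum of a bounded centered Gaussian process with variances at most $s^2$ exceeds its mean by $y$ with probability at most $e^{-y^2/(2s^2)}$. Anderson's inequality says that a deterministic shift cannot increase the centered Gaussian measure of a symmetric convex set.

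Write $b=b_L$. Then $b\sim u$, $b\ge u$ for large $n$, and $Le^{-b^2/2}\asymp1/u$. A *block* is a unit interval of $\mathbb T$ with integer endpoints.

The first lemma is a familiar property of empirical risk minimization.

**Lemma 1.** *If $f^{(-v)}$ minimizes $\|\xi-f\|_{-v}^2$ over a closed set $\mathcal F$, then $\sum_v\|\xi-f^{(-v)}\|_v^2\ge\min_{\mathcal F}\|\xi-f\|^2$.*

**Proof of Lemma 1.** Compared with the full-sample minimizer, $f^{(-v)}$ has no smaller total error and no larger training error. Its error on $\mathcal I_v$ is therefore no smaller. Sum over $v$. ∎

**Lemma 2.** *Let $X$ be an OU process on $\mathbb T$, with $M=\max_{\mathbb T}|X|$ and $M_B=\max_B|X|$ for each block $B$.*

*(i) The variable $u(M-b)$ is bounded in $L^2$ and converges to the Gumbel law. For each $\eta>0$, $M\ge(1-\eta)u$ w.o.p. Also $\mathbb P(M>3u)=O(\ell^{-7})$.*

*(ii) Let $(x^*,\varsigma^*)$ maximize $\varsigma X(x)$ over $\mathbb T\times\{\pm1\}$. Let $M'$ be the supremum outside*
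$$
\mathcal N=\{(x,\varsigma^*):|x-x^*|\le u^{-7/4}\}.
$$
*Let $x_0$ be the first point at or to the right of $x^*$ on the grid of mesh $1/\lceil u^{9/4}\rceil$. Then the following are all $O_p(1)$:*
$$
\frac1{u(M-M')},\qquad\sum_Be^{-u^2(M-M_B)^2},\qquad u\{M-\varsigma^*X(x_0)\}.
$$

**Proof of Lemma 2.** (i) Convergence follows from (6). By (5) and a union bound, $\mathbb P\{u(M-b)>y\}\le C(1+y)e^{-y}$ for $y\ge0$, and $\mathbb P(M>3u)=O(\ell^{-7})$.

For the lower tail, split one component into $m\le\sqrt\ell$ pieces of equal length $T$. Given the past, Anderson's inequality bounds the probability that $|X|\le b_T$ on a piece by that for the process started at zero. The latter process can be written $X(x)-e^{-x}X(0)$. Applying (6) on $[\sqrt T,T]$ shows that this probability is at most $1/2$ for large $n$. Since $b-b_T\le C\log(2m)/u$,
$$
\mathbb P\{u(M-b)\le-C\log(2m)\}\le2^{-m}.
$$
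Together with $u(M-b)\ge-ub$, this gives the $L^2$ bound. Taking $m$ to be a small power of $\ell$ gives the w.o.p. bound.

(ii) Fix $\omega>0$ and put $y=b-\omega/u$. Constants in this part may depend on $\omega$. Call $(x,\varsigma)$ and $(x',\varsigma')$ *separated* if $\varsigma\ne\varsigma'$ or $|x-x'|>u^{-7/4}$. For separated pairs, $\varsigma X(x)+\varsigma'X(x')$ has variance at most $4-u^{-7/4}$. Over two cells of length $u^{-2}$, its expected supremum is at most $C/u$. By Borell–TIS, it reaches $2y$ on these cells with probability at most $C\exp(-b^2/2-cu^{1/4})$.

There are at most $Lu^C$ pairs of cells within distance $2u^3$. Thus, with probability tending to one, no two separated points within that distance both reach $y$.

By the Markov property, the joint law on two blocks at distance at least $u^3$ is within $O(e^{-u^3})$ of the product law in total variation. By (5), $L\,\mathbb P(M_B>b+z/u)\to e^{-z}$ uniformly for $z\ge-\omega-1$. For $\eta\le1$, the expected number of such pairs with $M_B\ge y$ and $|M_B-M_{B'}|\le\eta/u$ is therefore at most $C\eta+o(1)$. Let $\eta\to0$ and then $\omega\to\infty$, and use (i). This proves the first assertion.

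By (5), the expected number of blocks with $M_B\ge b-j/u$ is at most $Ce^{2j}$ for every $j\ge0$. Hence $\sum_B\exp\{-u^2(b-M_B)_+^2/2\}$ has bounded mean. With (i), this proves the second assertion.

Finally, $|X|$ reaches $y$ in a given grid cell with probability at most $C/L$. By the strong Markov property, it then ends that cell below $y-1/u$ with conditional probability at most $\exp(-cu^{1/4})$. With probability tending to one, this happens in no cell. So $M\ge y$ implies $|X(x_0)|\ge y-1/u$. The separation bound, applied with $\omega+1$, shows that the sign at $x_0$ is $\varsigma^*$. ∎

For an integer $t\in(\tau_k^*,\tau_{k+1}^*)$, put
$$
x(t)=\frac12\log\frac{t-\tau_k^*}{\tau_{k+1}^*-t}.
$$
Call $t$ *interior* if $|x(t)|\le L_0$, and then regard $x(t)$ as a point of the $k$th component of $\mathbb T$. Interior points are at distance at least $cR$ from every $\tau_k^*$. All other points are within $8R$ of some $\tau_k^*$, $0\le k\le K+1$.

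For interior $t$, let $a_{v,t}$ be a positive constant on $(\tau_k^*,t]$, a negative constant on $(t,\tau_{k+1}^*]$, and zero elsewhere, with $\langle a_{v,t},1\rangle_{-v}=0$ and $\|a_{v,t}\|_{-v}=1$. The training CUSUM is $T_v(t)=\langle a_{v,t},\varepsilon\rangle_{-v}$. Let $\bar f_v$ be the training fit with the true cuts. Adding the cut $t$ gives the fit $\bar f_v+T_v(t)a_{v,t}$ and lowers the training error by $T_v(t)^2$.

Write $\chi(A)=(\sum_{i\in A}\varepsilon_i)^2/|A|$, with $\chi(\emptyset)=0$. By union bounds, the following event $\mathcal E$ holds w.o.p. For all intervals $J$, all $0\le v\le V$, and $A=J\cap\mathcal I_v$ or $J\setminus\mathcal I_v$:

- $\chi(A)\le C\ell$;
- $\chi(A)\le Cu^3$ if $J$ lies within $8R$ of some $\tau_k^*$ (there are only $O(R^3)$ distinct such sets);
- $\sum_{i\in A}\varepsilon_i^2\le2|A|$ if $|A|\ge\ell^2$.

The pathwise estimates below are made on $\mathcal E$. The next lemma applies the usual time change of the CUSUM process (Csörgő and Horváth 1997) to each fold.

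**Lemma 3.** *There is an OU process $Z$ on $\mathbb T$ with $T_0(t)=Z(x(t))+o(\iota)$. If $V>\ell^2$, then $|T_v(t)-T_0(t)|\le C\ell^{-1/2}$. If $V\le\ell^2$, one can take $Z=V^{-1/2}\sum_vX_v$ for independent OU processes $X_v$ satisfying*
$$
T_v(t)=Y_v(x(t))+o(\iota),\qquad
\langle a_{v,t},\varepsilon\rangle_v=\frac{X_v(x(t))}{\sqrt q}+o(\iota),\qquad
\|a_{v,t}\|_v^2=\frac1q+o(\iota).
$$
*Here $X_v$ depends only on fold $v$ and its own auxiliary randomness. The estimates hold w.o.p., uniformly in $1\le v\le V$ and interior $t$. Restricting the maxima of $|Z|$ and $|Y_v|$ to the points $x(t)$ changes them by $o(\iota)$ w.o.p.*

**Proof of Lemma 3.** Let $V\le\ell^2$. On a true segment of length $N$, interpolate and extend the partial sums of the errors in fold $v$ to a Brownian motion $\mathcal B$. With $m=N/V$, set
$$
X_v(x)=\frac{\mathcal B(j)-(j/m)\mathcal B(m)}{\sqrt{j(m-j)/m}},\qquad x=\frac12\log\frac j{m-j}.
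$$
This is an OU process. At $x=x(t)$, the number $j=(t-\tau_k^*)/V$ is within one of $|\mathcal I_v\cap(\tau_k^*,t]|$, and $\min(j,m-j)\ge cR/\ell^2$. The oscillation of $\mathcal B$ on each unit interval is $O(\sqrt\ell)$ w.o.p. All rounding errors are therefore $O(\ell^C/\sqrt R)=o(\iota)$.

For $V>\ell^2$, construct $Z$ in the same way from the full sample. The two values of $a_{v,t}$ equal those of $a_{0,t}$ up to factors $1+O(\ell^{-2})$. Moreover, $|\langle a_{0,t},\varepsilon\rangle_v|\le C\sqrt\ell\,\|a_{0,t}\|_v\le C\ell^{-1/2}$. ∎

**Lemma 4.** *Outside an event of probability $O(\ell^{-3/4})$, the following hold for all $0\le v\le V$.*

*(i) The cuts of $\hat f_K^{(-v)}$ are within $Cu^3$ of the true cuts.*

*(ii) The fit $\hat f_{K+1}^{(-v)}$ has the same cuts and one more cut $t_v$. This cut is interior, and $|T_v(t_v)|\ge\max_t|T_v(t)|-o(\iota)$.*

*(iii) On a fitted segment of length $j$, the levels of these two fits are within $C\ell^2/j$ of the corresponding levels of $\bar f_v$ and $\bar f_v+T_v(t_v)a_{v,t_v}$.*

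*Furthermore, the largest location error in (i), over all $v$, is $O_p(1)$, and $\min_{\mathcal F_K}\|\xi-f\|^2=\|\varepsilon\|^2-O_p(1)$.*

**Proof of Lemma 4.** *Localization.* For $K\le s\le p$, the vector $\Delta=\hat f_s^{(-v)}-\mu$ has boundedly many constant pieces. Thus
$$
|\langle\varepsilon,\Delta\rangle_{-v}|\le C\sqrt\ell\,\|\Delta\|_{-v}.\tag{7}
$$
Since $\mu\in\mathcal F_s$, optimality gives $\|\Delta\|_{-v}^2\le C\ell$. Every true cut therefore has a fitted cut within distance $C\ell$.

Let $W_{v,k}(t)$ be the change in the training error of $\mu$ when its $k$th cut is moved to $t$. It equals $\beta^2|A|\pm2\beta\sum_A\varepsilon_i$, where $\beta$ is the jump and $A$ is the set of training indices crossed.

Consider cuts $t_k$ with $|t_k-\tau_k^*|\le C\ell$, together with an interior cut $t$. Moving $\tau_k^*$ to $t_k$ transfers $O(\ell)$ observations of size $O(\sqrt\ell)$. It changes the mean of a segment of length $j$ by $O(\ell^2/j)$, which will give (iii). Each such mean is within $C\sqrt{\ell/R}$ of its true level. The training error is consequently
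$$
\|\xi-\bar f_v\|_{-v}^2+\sum_kW_{v,k}(t_k)-T_v(t)^2+o(\iota).\tag{8}
$$
Without the cut $t$, the same formula holds without $T_v(t)^2$.

As $v$ varies, there are only $O(\ell)$ distinct functions $W_{v,k}$ on this range. If two cuts divide the training indices differently, their values differ by a normal variable with variance at least $c$. All such differences exceed $\iota$ in absolute value, except with probability $O(\ell^3\iota)$. By (8), the $K$-cut fit uses the smallest minimizer of each $W_{v,k}$. So does the $(K+1)$-cut fit if its extra cut is interior, and that cut then maximizes $T_v^2$ up to $o(\iota)$. On $\mathcal E$, the inequality $W_{v,k}\le0$ forces $|A|\le Cu^3$, which proves (i).

At distance $j$ from $\tau_k^*$ there are at most $2(j+1)$ distinct variables $W_{v,k}(t)$. Each has $\mathbb Ee^{-W/4}=e^{-\beta^2|A|/8}\le Ce^{-cj}$. Markov's inequality and (8) give the two $O_p(1)$ assertions.

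*The extra cut is interior.* Suppose instead that it is within $8R$ of $\tau_k^*$. The fit then has one short segment and $K+1$ long ones. Replacing the long levels by the true levels raises its training error by $\|\bar f_v-\mu\|_{-v}^2+o(1)$. Its training error is therefore
$$
\|\xi-\bar f_v\|_{-v}^2+\sum_{j\ne k}W_{v,j}(t_j)-\Gamma+o(1),
$$
where $\Gamma$ is the gain over $\mu$ near $\tau_k^*$. Compare this with (8), using the cuts $t_j$ for $j\ne k$, the cut $\tau_k^*$ if $1\le k\le K$, and the best interior cut. Lemmas 2 and 3 give $\Gamma\ge0.9u^2$ w.o.p.

Near $\tau_k^*$, the modified fit differs from $\mu$ by constants on two disjoint, possibly empty, intervals $J_1,J_2$. Hence
$$
0.9u^2\le\Gamma\le\chi(J_1\setminus\mathcal I_v)+\chi(J_2\setminus\mathcal I_v).\tag{9}
$$
Either both intervals touch $\tau_k^*$, or $J_1$ lies between $\tau_k^*$ and $J_2$ and carries the wrong true level. In the second case, $\Gamma\le-c|J_1|+Cu^3$, so $|J_1|\le Cu^3$. In both cases, each interval has an endpoint within $Cu^3$ of $\tau_k^*$.

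For such intervals $J$, divide the unit vectors $1_A/\sqrt{|A|}$, $A=J\setminus\mathcal I_v$, into classes. If $|J|\le u^4$, each vector forms its own class. Otherwise, classify by the near endpoint, the direction, the value of $\lfloor u^4\log|J|\rfloor$ and, only when $V\le u^4$, the fold. There are at most $u^C$ classes. Sets in one class differ in a fraction $O(u^{-4})$ of their elements, so each class has diameter $O(u^{-2})$.

There are $O(R^3)$ vectors in all. Thus, w.o.p., their inner products with $\varepsilon$ vary by $O(u^{-2}\sqrt{\log R})=o(1)$ within each class. From each pair of classes, choose one pair with disjoint supports if there is one. The chosen pairs give $\chi_2^2$ variables, and an empty set leaves a $\chi_1^2$ variable. So (9) holds for some fold with probability at most $u^Ce^{-0.4u^2}=O(\ell^{-3/4})$. ∎

## C Proof of Theorem 3

(i) For $r<K$, every $f\in\mathcal F_r$ satisfies $\|f-\mu\|^2\ge cn$. By $\mathcal E$ and Lemma 1, ${\rm CV}(r)\ge\|\varepsilon\|^2+cn$. By Lemma 4, $|\hat f_K^{(-v)}-\mu|\le C\sqrt{\ell/n}$ outside a common set of $O(u^3)$ indices, on which it is bounded. Hence ${\rm CV}(K)\le\|\varepsilon\|^2+C\ell\sqrt n$. Also $S_{r,K}\le C\ell\sqrt n$, so $r$ is rejected.

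Now let $V\le u^3$ and $s\ge K+2$. The middle third of a true segment contains $n^{1-o(1)}$ disjoint intervals of length $\lceil h\rceil$. For each $v$, w.o.p. one of them has $\chi(J\setminus\mathcal I_v)\ge\ell$. Refitting $\mu$ on that interval gives a member of $\mathcal F_s$ and gains at least $\ell$. By (7), $\Delta=\hat f_s^{(-v)}-\mu$ satisfies $\|\Delta\|_{-v}^2\ge c\ell$.

Divide $\Delta$ at the fitted and true cuts. Since $h\ge V$, a piece shorter than $V$ belongs to a fitted segment that straddles a true cut. On $\mathcal E$, the level of such a segment is $O(u^{3/2})$. These pieces contribute $O(Vu^3)=o(\ell)$ to $\|\Delta\|_{-v}^2$. Every other piece has at least a fraction $1/(2V)$ of its indices in $\mathcal I_v$. Thus $\|\Delta\|_v^2\ge c\ell/V$.

Given the training data, $\langle\varepsilon,\Delta\rangle_v/\|\Delta\|_v$ is standard normal, so its absolute value is at most $u^2$ w.o.p. The same holds for $s=K$, where Lemma 4 and a Gaussian tail bound for $\bar f_v$ give $\|\Delta\|_v^2\le Cu^4$. Therefore
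$$
{\rm CV}(s)-{\rm CV}(K)\ge c\ell-CVu^4>0.
$$

(ii) Take $X_v$ from Lemma 3. Put $x_v=x(t_v)$ if $\hat f_{K+1}^{(-v)}$ has exactly one interior cut $t_v$, and let $x_v$ be a fixed point otherwise. The independence claim and the first statement in (3) follow from Lemmas 3 and 4.

Let $\psi_v=\hat f_{K+1}^{(-v)}-\hat f_K^{(-v)}$. This vector takes two values on one segment of $\hat f_K^{(-v)}$ and vanishes elsewhere. It satisfies $\|\psi_v\|_\infty\le C\sqrt{\ell/R}$ and $\langle\psi_v,1\rangle_{-v}=0$. Because the folds interleave, $|\langle\psi_v,1\rangle_v|\le C\|\psi_v\|_\infty$. On that segment, $\mu-\hat f_K^{(-v)}$ is bounded, and it is constant except at $O(u^3)$ indices. By Lemma 4(iii), fold $v$ contributes to $\Lambda$ the amount
$$
2\langle\psi_v,\xi-\hat f_K^{(-v)}\rangle_v-\|\psi_v\|_v^2
=2T_v(t_v)\langle a_{v,t_v},\varepsilon\rangle_v-T_v(t_v)^2\|a_{v,t_v}\|_v^2+o(\iota).
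$$
Lemma 3 now gives the formula for $\Lambda$. Finally, for any $V$,
$$
|\delta_{K,K+1}^{(i)}|\le C|\psi_v(i)|(1+|\varepsilon_i|),\qquad i\in\mathcal I_v.\tag{10}
$$
By $\mathcal E$ and Lemma 2(i), $S_{K,K+1}^2\le C\sum_v\|\psi_v\|_v^2\le Cu^2$. ∎

The theorem and (4) also hold for the single split, with one summand in (3). The only change is for $r<K$. There we use $\|f-\mu\|_v^2\ge cn$ and $\mathcal E$ in place of Lemma 1.

## D Proof of Theorem 1

Let $\varsigma_v$ be the sign of $Y_v(x_v)$, and put
$$
y_v=\varsigma_vY_v(x_v)/u,\qquad z_v=\sqrt q\,\varsigma_vX_v(x_v)/u.
$$
By (3),
$$
\Lambda=\frac{u^2}q\sum_vy_v(2z_v-y_v)+o(1).\tag{11}
$$
All the claimed exponents are at most $1/2$, so we may ignore events of probability $O(\ell^{-3/4})$. Fix a small $\eta>0$. By Lemma 2, we may assume that $y_v\ge1-\eta$ for all $v$. Each $uz_v/\sqrt q$ is standard normal and independent of $y_v$.

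For the single split, $y\to1$ in probability. By (11), both probabilities in (4) are $\exp\{-u^2/8+o(u^2)\}=\ell^{-1/4+o(1)}$. We turn to $V$ folds.

**A minimization over partitions.** Partition the folds into $m$ groups of sizes $k_1,\ldots,k_m$, and write $\varrho_j=\rho_{k_j}$. Define
$$
\nu=\frac{(V/2-\sum_jk_j\varrho_j)_+}{\sum_jk_j^2(1-\varrho_j)},\qquad
I=\frac1q\sum_j\{\varrho_j+\nu^2k_j^2(1-\varrho_j)\}.
$$
When $m=1$, we have $\varrho_1=1$ and set $\nu=0$. The numerator of $\nu$ is at most $\sum_jk_j(1-\varrho_j)$, so $0\le\nu\le1$.

Since $\rho_k\ge(k-1)/k$, we have $qI\ge1$ if two groups have size at least two. This also holds when $m=1$. The other partitions have sizes $(k,1,\ldots,1)$ with $k<V$, and they give the expression in (2). As $q\kappa_V<1$, the minimum of $I$ is $\kappa_V$.

**Upper bound.** The probability that some $z_v>1-\eta$ is at most $V\ell^{-(1-\eta)^2/q}$. Otherwise $z_v\le1-\eta\le y_v$, and $y(2z_v-y)$ decreases in $y\ge1-\eta$. For large $n$, the inequality $\Lambda>0$ then implies
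$$
y_v\ge1-2\eta\ \text{ for all }v,\qquad\sum_vz_v\ge(1-2\eta)V/2.\tag{12}
$$

Link two folds if the blocks containing their points are within distance $u$. The connected components form a partition. A given partition with $m$ groups allows at most $\ell^{m+o(1)}$ choices of blocks and signs. Fix one choice, and regard $y_v,z_v$ as Gaussian processes indexed by deterministic points in those blocks.

Put $r_{vw}=\varsigma_v\varsigma_we^{-|x_v-x_w|}$. The variables $uy_v$ and $uz_v$ are uncorrelated, with variances $1$ and $q$. For $v\ne w$,
$$
{\rm cov}(uy_v,uy_w)=\frac{q-1}q\,r_{vw},\qquad
{\rm cov}(uy_v,uz_w)=r_{vw},\qquad
{\rm cov}(uz_v,uz_w)=0.
$$
Let $\bar y_j$ be the mean of $y_v$ over group $j$, and set
$$
\Xi=\sum_j\Big(1+\frac{\varrho_j}q\Big)\bar y_j+\frac\nu q\Big(\sum_vz_v-\sum_jk_j\varrho_j\bar y_j\Big).
$$
The coefficient of $\bar y_j$ is at least $1-(k_j-1)\varrho_j/q\ge0$. All coefficients are thus nonnegative, and (12) implies $\Xi\ge(1-2\eta)(m+I)$.

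For the same reason, the variance of $u\Xi$ is nondecreasing in each $r_{vw}$. Up to $o(1)$, it is at most its value when $r_{vw}=1$ within groups and $r_{vw}=0$ between groups. In that case, the covariances above give
$$
{\rm var}(u\bar y_j)=\Big(1+\frac{\varrho_j}q\Big)^{-1},\qquad
{\rm var}\Big(u\sum_{v\in\text{group }j}z_v-uk_j\varrho_j\bar y_j\Big)=qk_j^2(1-\varrho_j),
$$
and these two variables are uncorrelated. Hence ${\rm var}(u\Xi)\le m+I+o(1)$.

The expected supremum of $u\Xi$ over the chosen blocks is bounded. By Borell–TIS and a union bound, the partition contributes at most
$$
\ell^{\,m-(1-2\eta)^2(m+I)+o(1)}.
$$
Letting $\eta\to0$ in these bounds and using (4) proves $P_{\rm CV}\le\ell^{-\kappa_V+o(1)}$.

**Lower bound.** Take a minimizing partition, so that every $k_j<V$. Let $w_j(z)\in\mathbb R^V$ have coordinates $z/\sqrt q$ on group $j$ and $z'/\sqrt q$ elsewhere, where $(k_j-1)z+(V-k_j)z'=q$. Direct calculation gives
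$$
q\{\|w_j(z)\|^2-1\}=z^2+\frac{\varrho_j(1-z)^2}{1-\varrho_j}=\varrho_j+\frac{(z-\varrho_j)^2}{1-\varrho_j}.\tag{13}
$$
Choose $z^{(j)}=\varrho_j+\nu k_j(1-\varrho_j)$. Then
$$
\sum_jk_jz^{(j)}\ge V/2,\qquad\sum_j\{\|w_j(z^{(j)})\|^2-1\}=\kappa_V.
$$
By (13) and $q\kappa_V<1$, every $z^{(j)}<1$. For small $\eta$, put $w_j=(1+\eta)w_j(z^{(j)}+\eta)$. The linear form defining $Y_v$ takes the value $1+\eta$ at $w_j$ if $v$ is in group $j$. Otherwise its value is nonnegative and strictly smaller, because $z'>z$.

Choose distinct sites $x^{(1)},\ldots,x^{(m)}$ from $\ell^{1-o(1)}$ points of $\mathbb T$ spaced $u$ apart. Write $X=(X_1,\ldots,X_V)$ and
$$
X^0(x)=X(x)-u\sum_jw_je^{-|x-x^{(j)}|}.
$$
Let $\mathbb Q$ have density proportional to $\exp\{u\sum_j\langle w_j,X(x^{(j)})\rangle\}$ with respect to $\mathbb P$. Under $\mathbb Q$, the coordinates of $X^0$ are independent OU processes. Define $Y_v^0$ from $X^0$ as $Y_v$ is defined from $X$.

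Let $\mathcal A$ be the event that $\max_{v,x}|Y_v^0(x)|\le(1+\eta/2)u$ and that $\|X^0\|\le\sqrt u$ within distance $u/2$ of every site. Then $\mathbb Q(\mathcal A)\to1$. On $\mathcal A$, the log density is $\frac12u^2\sum_j\|w_j\|^2+o(u^2)$. Therefore
$$
\mathbb P(\mathcal A)\ge\ell^{-\sum_j\|w_j\|^2-o(1)},
$$
uniformly in the sites.

On $\mathcal A$, for $v$ in group $j$, every point at which $|Y_v|$ is within $\iota$ of its maximum lies within $o(1)$ of $x^{(j)}$. The events $\mathcal A$ for the $\ell^{m-o(1)}$ choices of sites are therefore disjoint. On each of them,
$$
y_v=1+\eta+o(1),\qquad z_v=(1+\eta)(z^{(j)}+\eta)+o(1),
$$
so (11) gives $\Lambda\ge\eta u^2$. Sum over the sites, apply (4), and let $\eta\to0$. This proves $P_+\ge\ell^{-\kappa_V-o(1)}$. ∎

## E Proof of Theorem 2

**The case $\lambda=0$.** By the independence in Theorem 3,
$$
\mathbb E\Big|q^{-1/2}\sum_vY_v(x_v)X_v(x_v)\Big|\le Cu\sqrt V=o(u^2).
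$$
By Lemma 2, $\sum_vY_v(x_v)^2/q\ge u^2/2$ with probability tending to one. Thus $\mathbb P(\Lambda>0)\to0$, and (4) applies.

**A convex representation.** Suppose that $cu^2\le V\le\ell^2$, and put
$$
G_v=(Y_v-\sqrt q\,X_v)/\sqrt V,\qquad\theta_n=u/\sqrt q .
$$
The $G_v$ are OU processes, jointly independent of $Z$. They have pairwise correlation $-1/q$ and sum to zero. Moreover, $uZ+\theta_nG_v=u\sqrt{V/q}\,Y_v$.

The summand in (3) equals $(Y_v^2-2\sqrt V\,Y_vG_v)(x_v)/q$. On the event in Theorem 3, both $G_v(x_v)$ and $u(|Y_v(x_v)|-b)$ are bounded in $L^2$. By Cauchy–Schwarz, replacing $|Y_v(x_v)|$ by $b$ changes the sum by $O_p(1+\sqrt V/u)$. For $V\le u^3$, we obtain
$$
\frac\Lambda{u^2}=1-\{2+o(1)\}\frac{\bar g}{\theta_n}+o_p(1),\qquad
\bar g=\frac1V\sum_v\varsigma_vG_v(x_v).\tag{14}
$$
Define the convex functions
$$
F_{n,v}(\vartheta)=\max_{\mathbb T}|uZ+\vartheta G_v|-ub,\qquad F_n=\frac1V\sum_vF_{n,v}.
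$$
Evaluating at $(x_v,\varsigma_v)$ shows that, for every $\vartheta$,
$$
F_n(\vartheta)\ge F_n(\theta_n)+(\vartheta-\theta_n)\bar g-2u\iota.\tag{15}
$$

**The case $0<\lambda<\infty$.** Here $\theta_n\to\theta$. With independent standard normal $g_{vj}$, put
$$
F_{\infty,v}(\vartheta)=\max_j(\zeta_j+\vartheta g_{vj}),\qquad F(\vartheta)=\mathbb E\{F_{\infty,1}(\vartheta)\mid\zeta\}.
$$
The displaced points form a Poisson process with intensity $e^{\vartheta^2/2-x}dx$. Thus $F_{\infty,v}(\vartheta)$ is a Gumbel variable shifted by $\vartheta^2/2$. The function $F$ is almost surely finite and convex. Since the maximizer is almost surely unique, $F'(\theta)=\mathbb E(g_{j^*}\mid\zeta)$.

We claim that $F_n$ converges in distribution to $F$, jointly at finitely many convergent arguments. The process $uZ+\vartheta G_v$ is $\sqrt{u^2+\vartheta^2}$ times an OU process. By Lemma 2(i), $F_{n,v}(\vartheta)$ is bounded in $L^2$ and has the correct marginal limit.

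For joint convergence, let $m$ be a multiple of $K+1$. Choose $m$ intervals in $\mathbb T$ of length $\sim L/m$, separated by gaps of at least $u^3$. By (6) and the Markov property, the normalized maxima of $|Z|$ on these intervals converge to independent Gumbel variables shifted by $-\log m$. Given $Z$, the signed values of $G_1,\ldots,G_k$ at the maximizers converge to independent standard normal variables, for each fixed $k$.

Using only these $m$ points and their signs gives lower bounds $F_{n,v}^m\le F_{n,v}$. Their joint limit is obtained from $(F_{\infty,v})_{v\le k}$ by coloring the Poisson points uniformly with $m$ colors and keeping the highest point of each color. As $m\to\infty$, this leaves the finitely many maxima unchanged with probability tending to one. The marginal convergence now gives
$$
\lim_{m\to\infty}\lim_{n\to\infty}\mathbb E(\arctan F_{n,v}-\arctan F_{n,v}^m)=0 .
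$$
The integrand is nonnegative, so $(F_{n,v})_{v\le k}$ converges jointly to $(F_{\infty,v})_{v\le k}$. By exchangeability,
$$
\mathbb E\Big(F_n-\frac1k\sum_{v\le k}F_{n,v}\Big)^2\le\frac Ck .
$$
Letting $k\to\infty$ and using the conditional law of large numbers proves the claim.

Apply (15) with $\vartheta=\theta_n\pm\eta$. Up to $o(1)$, it places $\bar g$ between two difference quotients of $F_n$. Let $n\to\infty$ and then $\eta\to0$. It follows that $\bar g$ converges in distribution to $F'(\theta)$, so $\Lambda/u^2$ converges to $1-2F'(\theta)/\theta$. By Proposition 1(i), this limit has no atom at zero. Both bounds in (4) therefore tend to $\pi(\lambda)$.

For every $\lambda<\infty$, Theorem 3 gives $K\le\widehat K_{\min}\le\widehat K_{\rm CV}\le K+1$ with probability tending to one. Since $P_{\rm CV}-P_+\to0$, we also have $\mathbb P(U=0)\to1$.

**The case $\lambda=\infty$.** By passing to subsequences, we may treat the ranges $V\le u^3$, $u^3<V\le\ell^2$ and $V>\ell^2$ separately. Apply Lemma 2(ii) to $Z$, and put $\gamma_B=u\max(M-M',M-M_B)$. We may restrict to the event
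$$
\min_B\gamma_B\ge\eta,\qquad\sum_Be^{-\gamma_B^2}\le1/\eta .
$$
It depends only on $Z$, and its limiting probability can be made arbitrarily close to one by taking $\eta$ small.

For $V\le\ell^2$, let $\Theta_{v,B}=\max_B|G_v|+|G_v(x^*)|$. If $x\in B$ and $(x,\varsigma)\notin\mathcal N$, then for $\vartheta>0$,
$$
\varsigma(uZ+\vartheta G_v)(x)-\varsigma^*(uZ+\vartheta G_v)(x^*)\le\vartheta\Theta_{v,B}-\gamma_B.\tag{16}
$$
Given $Z$, the variables $\Theta_{v,B}$ have uniformly sub-Gaussian tails. For small $\vartheta$,
$$
\sum_B\mathbb E\big\{(1+\Theta_{v,B})\mathbf 1(\vartheta\Theta_{v,B}>\gamma_B/2)\mid Z\big\}
\le C\sum_Be^{-c\gamma_B^2/\vartheta^2}\le C_\eta e^{-c_\eta/\vartheta^2}.\tag{17}
$$

*Step 1: $V\le u^3$.* Since $\sum_vG_v=0$, we have $F_n(\vartheta)\ge F_n(0)$. The expected oscillation of $G_v$ within distance $u^{-7/4}$ of $x^*$ is $O(u^{-7/8})$. By (16) and (17),
$$
\mathbb E\{F_n(2\theta_n)-F_n(0)\mid Z\}\le C\theta_nu^{-7/8}+C_\eta e^{-c_\eta/\theta_n^2}=o(\theta_n^2),
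$$
because $u^{-1/2}\le\theta_n\to0$. By (15), $\bar g/\theta_n\le o_p(1)$. Hence (14) gives $\Lambda\ge u^2/2$ with probability tending to one, and (4) gives $P_+\to1$.

*Step 2: localization when $V>u^3$.* Write $x_v=x(t_v)$, and let $\varsigma_v$ be the sign of $T_v(t_v)$. With probability tending to one,
$$
(x_v,\varsigma_v)\in\mathcal N\quad\text{and}\quad|T_v(t_v)-\varsigma^*b|\le1\qquad\text{for all }v.\tag{18}
$$
For $V\le\ell^2$, the first assertion follows from (16) and (17), since $Ve^{-c_\eta q/u^2}\to0$. The second follows from Lemma 2(i), which gives $\max_{v,x}|Y_v-Z|\le Cu/\sqrt V=o(1)$. For $V>\ell^2$, both follow from Lemmas 2–4, since $\ell^{-1/2}=o(1/u)$.

Attach to each grid point the interior integer $t^\circ$ for which $x(t^\circ)$ is nearest to it. Let $d$ be the distance from $t^\circ$ to the nearest $\tau_k^*$. For each such integer and each sign $\varsigma$, define the deterministic vectors $\mu'=\mu+\varsigma b\,a_{0,t^\circ}$ and
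$$
H_i=C\Big\{|a_{0,t^\circ}(i)|+\frac{u^{1/8}}{\sqrt n}
+\frac u{\sqrt d}\mathbf 1\big(|i-t^\circ|\le Cdu^{-7/4}\big)
+\mathbf 1\big(\min_k|i-\tau_k^*|\le u^{1/4}\big)\Big\}.
$$
Then $\|H\|^2\le Cu^{1/4}$. Put
$$
\mathcal F=\{f\in\mathcal F_{K+1}:|f_i-\mu_i'|\le H_i\text{ for all }i\}.
$$
This set is compact and contains $\mu'$.

For the choice $(x_0,\varsigma^*)$ of Lemma 2, all the fits $\hat f_{K+1}^{(-v)}$ belong to $\mathcal F$ with probability tending to one. This follows from Lemma 4, (18) and three observations.

- On a true segment of length $N$, the values of $a_{0,t}$ are $e^{-x(t)}/\sqrt N$ and $-e^{x(t)}/\sqrt N$. Those of $a_{v,t_v}$ therefore equal those of $a_{0,t^\circ}$ up to factors $1+O(u^{-7/4})$.
- The definition of $x(t)$ gives $|t_v-t^\circ|\le Cdu^{-7/4}$.
- The levels of $\bar f_v-\bar f_0$ are centered normal variables with variance $O(1/(nV))$. A union bound gives $\max_v\|\bar f_v-\mu\|_\infty=O_p(n^{-1/2})$.

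*Step 3: a change of measure.* Fix a grid point and a sign. Let ${\rm CV}^{\mathcal F}$ be the CV error of least squares restricted to $\mathcal F$, choosing $\hat f_{K+1}^{(-v)}$ whenever it belongs to $\mathcal F$. By Lemma 1,
$$
\Upsilon={\rm CV}^{\mathcal F}-\min_{\mathcal F}\|\xi-f\|^2\ge0 .
$$
Let $\mathbb Q$ be the law under which $\varepsilon'=\xi-\mu'$ is standard normal. Each fit is independent of its validation fold, so $\mathbb E_{\mathbb Q}{\rm CV}^{\mathcal F}\le n+\|H\|^2$.

The vector $H$ and each vector $f-\mu'$ have boundedly many constant pieces. Doob's maximal inequality, applied to the partial sums on each piece of $H$, gives $\mathbb E_{\mathbb Q}\sup_{\mathcal F}\langle\varepsilon',f-\mu'\rangle\le C\|H\|$. Thus $\mathbb E_{\mathbb Q}\min_{\mathcal F}\|\xi-f\|^2\ge n-C\|H\|$, and $\mathbb E_{\mathbb Q}\Upsilon\le Cu^{1/4}$.

Fix $\omega>0$. On the event $\varsigma T_0(t^\circ)\ge b-\omega/u$,
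$$
\frac{d\mathbb P}{d\mathbb Q}=\exp\{b^2/2-b\varsigma T_0(t^\circ)\}\le C_\omega e^{-b^2/2}.
$$
Apply Markov's inequality under $\mathbb Q$, and sum over grid points and signs. The probability that some choice has both $\varsigma T_0(t^\circ)\ge b-\omega/u$ and $\Upsilon>u^2/4$ is at most
$$
C_\omega\,Lu^{9/4}e^{-b^2/2}\,u^{1/4-2}=O(u^{-1/2}).
$$
By Lemmas 2 and 3, the choice $(x_0,\varsigma^*)$ satisfies $\varsigma^*T_0(t^\circ)\ge b-\omega/u$ with limiting probability arbitrarily close to one for large $\omega$. Hence, with probability tending to one,
$$
{\rm CV}(K+1)\le\|\xi-\mu'\|^2+u^2/4=\|\varepsilon\|^2-b^2+u^2/4+O_p(1).
$$
Lemmas 1 and 4 give ${\rm CV}(K)\ge\|\varepsilon\|^2-O_p(1)$. So $\Lambda\ge u^2/2$ with probability tending to one.

Finally, Lemma 4 and (18) give, for all $v$,
$$
|\psi_v(i)|\le Cu\{n^{-1/2}+d^{-1/2}\mathbf 1(|i-t^\circ|\le2d)\}.
$$
By (10) and $\mathcal E$, $S_{K,K+1}\le Cu$. The candidate $K$ is therefore rejected, as are all smaller candidates by Theorem 3(i). Thus $P_+\to1$ and $P_{\rm CV}\to1$. ∎

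## F Proof of Proposition 1

(i) This part does not use Theorem 2. Condition on $\zeta_2,\zeta_3,\ldots$, so that $\zeta_1-\zeta_2$ is standard exponential. Let $W=\max_{j\ge2}(\zeta_j+\theta g_j)$, and let $g'$ be the value of $g_j$ at this maximum. It lies between two integrable difference quotients of the maximum in $\theta$, so it is integrable. As a function of $a=\zeta_1$, the quantity $F'(\theta)=\mathbb E(g_{j^*}\mid\zeta)$ equals
$$
\Psi(a)=\int\Big\{\frac{y-a}\theta\,\mathbb P(W<y)+\mathbb E\big(g'\mathbf 1(W>y)\big)\Big\}\frac1\theta\,\phi\Big(\frac{y-a}\theta\Big)\,dy .
$$
This is a sum of convolutions of bounded functions with a Gaussian kernel and its derivative. It is therefore real analytic. As $a\to\infty$, it tends to $\mathbb Eg_1=0$. Hence $\{a:\Psi(a)=\theta/2\}$ is discrete, and $\Psi(a)<\theta/2$ for all large $a$. This proves that there is no atom at $\theta/2$ and that $\pi(\lambda)>0$.

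Since $\mathbb EF(\vartheta)=\mathbb EF(0)+\vartheta^2/2$, convexity gives $\mathbb EF'(\theta)=\theta$. Thus $F'(\theta)>\theta/2$ with positive probability, and $\pi(\lambda)<1$.

(ii) Let $\lambda_j\in(0,\infty)$ converge to $\lambda\in[0,\infty]$. By Theorem 2, we can choose $n_j\uparrow\infty$ and $V_j$ such that $V_j/(2\log\log n_j)$ is within $1/j$ of $\lambda_j$ and $P_{\rm CV}$ is within $1/j$ of $\pi(\lambda_j)$. Applying Theorem 2 along this sequence gives $\pi(\lambda_j)\to\pi(\lambda)$. ∎
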